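\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Reg}{\textnormal{D-Regret}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}

\title{A Fixed Optimal Q-Function is Provably Insufficient\\ in Non-stationary Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

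\begin{document}
\maketitle

\begin{abstract}
We study which changes in the environment make reinforcement learning with linear function approximation hard. Existing dynamic regret bounds pay for every change of the transition kernel, including changes that leave all optimal values intact. In tabular Markov decision processes (MDPs), it is enough to pay for the variation of the optimal Q-function. We prove that this fails in both standard linear models. We construct sequences of linear MDPs with known features, a known and fixed reward, and exactly the same optimal Q-function in every episode, on which every algorithm needs $\exp((dH)^{\Omega(1)})$ episodes to learn. Here $d$ is the feature dimension and $H$ is the horizon. For linear kernel MDPs, we prove a lower bound of $2^{\Omega(\min\{d,H\})}$ with two actions. We also give an algorithm for linear MDPs whose regret depends on the changes only through the optimal Q-function, at the price of a factor $(2d)^{O(\sqrt H)}$. This separates the two models. Our lower bound also gives a negative answer to a question of Liu, Wei, and Zimmert on decision-estimation coefficients of bilinear classes.
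\end{abstract}

\section{Introduction}

Reinforcement learning (RL) in large state spaces relies on function approximation. Its theory is best developed for linear MDPs \citep{jin2020} and linear kernel MDPs, also called linear mixture MDPs \citep{ayoub2020}. In a stationary environment, both admit regret polynomial in the feature dimension $d$ and the horizon $H$.

Deployed agents face environments that change. The usual response is to bound dynamic regret in terms of a budget $\Delta$ on the movement of the model parameters. For linear kernel MDPs, \citet{zhong2021} give a policy optimization method whose regret depends on $\Delta$ and on the movement $P_T$ of the optimal policies. They also give a value-based method whose regret depends on $\Delta$ alone. Such bounds are vacuous when the dynamics change substantially in every episode, even if the changes have no effect on what the agent should do or on what it can earn.

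A small $P_T$ cannot replace a small $\Delta$, as the combination lock of \citet{tian2021} shows. The natural intermediate quantity is the variation of the optimal Q-function $Q^*$. If $Q^*$ stays fixed, then it satisfies the Bellman equation of every episode, so every stored transition remains a valid constraint on it. In tabular MDPs, Q-learning needs nothing more. This leads to the following question.

\begin{center}
\emph{With linear function approximation, can an agent learn efficiently under arbitrarily\\ changing dynamics, provided that the optimal Q-function changes slowly?}
\end{center}

Known hard instances do not settle this question. Those for adversarial transitions are tabular, and their optimal Q-functions must change (Proposition~\ref{prop:onehot}). Those for a linear $Q^*$ are stationary, so they cannot be linear MDPs of small dimension. A counterexample has to have low-dimensional dynamics in every episode and a single $Q^*$ across episodes. We construct one. Table~\ref{tab} summarizes the results.

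\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Fixed model & Fixed $Q^*$, arbitrary dynamics\\
\hline
Tabular or one-hot features & $\poly(H)$ & $\poly(H)$\\
\hline
Linear MDP & $\poly(H)$ & between $\exp(\Omega(H^{1/16}))$ and $\exp(\tilde O(\sqrt H))$\\
\hline
Linear kernel MDP & $\poly(H)$ & at least $\exp(\Omega(H))$\\
\hline
\end{tabular}
\caption{Worst-case number of episodes needed to reach average regret $1/\poly(H)$ when $d=\poly(H)$. The first column is known. The second is proved here.}
\label{tab}
\end{table}

\subsection{Our Contributions}

\begin{itemize}
\item Our main result is that linear MDPs with a fixed $Q^*$ admit no regret bound of the form $\poly(d,H)K^{1-\alpha}$ with $\alpha>0$, where $K$ is the number of episodes (Theorem~\ref{thm:linear}). The reward is known and fixed, and $Q^*$ is fixed at all states, including unreachable ones.
\item For linear kernel MDPs, a much simpler construction forces regret $\Omega(\min\{K,2^{\Omega(\min\{d,H\})}\})$ under the same conditions (Theorem~\ref{thm:kernel}).
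\item For linear MDPs, we give an algorithm with regret $(2d)^{O(\sqrt H)}\tilde O(K^{2/3}+\Delta_Q^{1/4}K^{3/4})$, where $\Delta_Q$ is the variation of $Q^*$ (Theorem~\ref{thm:upper}). The cost in this model is therefore exponential in a fractional power of the horizon, and is smaller than in linear kernel MDPs.
\item \citet{liu2025} analyze model-free RL by merging all models that share an optimal value function. They leave open whether bilinear rank controls the decision-estimation coefficient of the merged class. We show that no polynomial bound holds, even for linear MDPs (Corollary~\ref{cor:dec}).
\end{itemize}

\subsection{Related Work}

Dynamic regret under a budget on the model has been studied for linear MDPs \citep{zhou2020,touati2020}, for linear kernel MDPs \citep{zhong2021,wang2026a}, and through a general reduction \citep{wei2021}. In bandits, much weaker measures of change suffice, such as the number of significant switches of the best arm \citep{suk2022}. For MDPs, \citet{hidajat2026} separates harmless from consequential changes of the reward, with known and fixed transitions. \citet{wang2026b} use the drift of the soft Q-function to schedule entropy regularization.

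With arbitrary transitions, regret can be exponential in $H$ even for tabular MDPs \citep{tian2021,wang2026c}. We borrow from \citet{tian2021} the device of hiding a small memory by relabeling it at random in each episode. \citet{weisz2021} and \citet{wang2021} prove exponential lower bounds for stationary MDPs with a linear $Q^*$. From them we take the use of nearly orthogonal actions and of values that shrink geometrically until the last reward carries no information. The new difficulty is to shrink the values while the transitions have polynomial rank.

Our algorithm splits the horizon into blocks of length $\sqrt H$, as does the upper bound for stationary deterministic systems in \citet{kane2023}. Its preference for hypotheses with a large initial value follows \citet{zhang2022}. Proposition~\ref{prop:onehot} is a direct adaptation of \citet{jin2018} and \citet{dong2019}, included for contrast.

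\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $x_{<j}=(x_1,\dots,x_{j-1})$. The Euclidean norm is $\|\cdot\|$, and standard basis vectors are written $\mathbf e$ with a subscript. The notation $\tilde O$ hides logarithmic factors.

\section{Preliminaries}

\subsection{Non-stationary MDPs}
The agent plays $K$ episodes of length $H$ from a fixed state $s_1\in\cS$, with a finite action set $\cA$. Episode $k$ has transition kernels $P_h^k$ and rewards $r_h^k\in[0,1]$, all chosen before the interaction starts. The agent observes the states and rewards on its own trajectory. Its policy $\pi^k$ may be randomized and history dependent. The optimal values of episode $k$ satisfy
\[
Q_h^{*,k}=r_h^k+P_h^kV_{h+1}^{*,k},\qquad V_h^{*,k}(s)=\max_aQ_h^{*,k}(s,a),\qquad V_{H+1}^{*,k}=0 .
\]
We measure performance by the expected dynamic regret
\[
\Reg(K)=\E\sum_{k=1}^K\bigl(V_1^{*,k}(s_1)-V_1^{\pi^k,k}(s_1)\bigr).
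\]

\subsection{Model Assumptions}
In both models, $r_h^k(s,a)=\phi(s,a)^\top\theta_h^k$ for a known map $\phi:\cS\times\cA\to\RR^d$, with $\|\phi\|\le1$ and $\|\theta_h^k\|\le\sqrt d$.

\begin{assumption}[Linear MDP]\label{as:linear}
$P_h^k(\cdot\,|\,s,a)=\phi(s,a)^\top\mu_h^k(\cdot)$ for a vector of signed measures with $\|\,|\mu_h^k|(\cS)\|\le\sqrt d$.
\end{assumption}

\begin{assumption}[Linear kernel MDP]\label{as:kernel}
$P_h^k(s'\,|\,s,a)=\psi(s,a,s')^\top\xi_h^k$ for a known map $\psi$ into $\RR^d$, with $\sum_{s'}\|\psi(s,a,s')\|\le\sqrt d$ and $\|\xi_h^k\|\le\sqrt d$.
\end{assumption}

The usual budget $\Delta$ sums, over $k$ and $h$, the norms of the changes in these parameters. We consider instead
\[
\Delta_Q=\sum_{k=1}^{K-1}\max_{h\in[H]}\bigl\|Q_h^{*,k+1}-Q_h^{*,k}\bigr\|_\infty .
\]
Unrolling the Bellman equation gives $\Delta_Q\le H\sqrt d\,\Delta$. If $\Delta_Q=0$, then one policy is optimal at every state of every episode, so $P_T=0$ as well.

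\section{Minimax Lower Bounds}

\begin{theorem}[Linear MDPs]\label{thm:linear}
There is an absolute constant $C$ such that the following holds for every $n\ge C$. There are a horizon $H=\Theta(n^{16})$, a feature map of dimension $d\le n^C$ over the action set $\{0,1\}^n$, and a reward function $r$, all known to the agent. For every algorithm and every $K$, some sequence of MDPs satisfying Assumption~\ref{as:linear} has reward $r$ in every episode, $\Delta_Q=0$, and
\[
\Reg(K)\ge n^{-C}\min\{K,2^{n/C}\}.
\]
\end{theorem}
\begin{proof}
Section~\ref{sec:sketch} explains the construction, and Appendix~\ref{app:linear} contains the full proof.
\end{proof}

\begin{theorem}[Linear kernel MDPs]\label{thm:kernel}
Let $n\ge4$, $d\ge8n$, and $H\ge3n+1$. There are known feature maps on a finite state space with two actions, and a known reward function $r$, with the following property. For every algorithm and every $K$, some sequence of deterministic MDPs satisfying Assumption~\ref{as:kernel} has reward $r$ in every episode, $\Delta_Q=0$, and
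\[
\Reg(K)\ge\tfrac12\min\{K,2^{n-1}\}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
The agent guesses a secret string, and the state records the guess. The environment privately locates the first wrong bit and tests that bit at a uniformly random time. The test never rejects the correct string, so it has no effect on optimal values. Its timing reveals nothing about the secret. Appendix~\ref{app:kernel} gives the details.
\end{proof}

\begin{remark}
The parameters in both constructions move by at most $\poly(n)$ per episode. Freezing the environment when a budget $\Delta$ is exhausted gives regret at least $\min\{\Delta,K,2^{\Omega(n)}\}/\poly(n)$, while $\Delta_Q=P_T=0$. Thus the dependence of existing polynomial bounds on the transition budget cannot be replaced by a dependence on optimal values or optimal policies.
\end{remark}

The construction also bears on stationary model-free RL. For a class $\mathcal M$ of MDPs, let $\overline{\mathcal M}$ contain all mixtures of members of $\mathcal M$ that share an optimal Q-function. A mixture draws one member at the start of an episode. \citet{liu2025} bound regret through the decision-estimation coefficient
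\[
\mathrm{dec}_\eta(\overline{\mathcal M})=\sup_{\bar M\in\mathrm{co}(\mathcal M)}\inf_p\sup_{M\in\overline{\mathcal M}}\E_{\pi\sim p}\Bigl[V_M^*-V_M^\pi-\tfrac1\eta\mathrm{KL}\bigl(M(\pi)\,\|\,\bar M(\pi)\bigr)\Bigr],
\]
where $M(\pi)$ is the law of a trajectory. They bound it by $4\eta dH^2$ when $Q^*$ and $V^*$ are both linear, and ask for an extension to bilinear classes. Linear MDPs have bilinear rank at most $d$, so the following rules out a bound of $\eta\cdot\poly(d,H)$ for such classes.

\begin{corollary}\label{cor:dec}
For the class of linear MDPs with the features and reward of Theorem~\ref{thm:linear}, and every $\eta>0$, we have $\mathrm{dec}_\eta(\overline{\mathcal M})\ge n^{-C}-2^{-n/C}/\eta$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:finish}.
\end{proof}

\section{Algorithm and Theory}

\subsection{Restarted Exponential Weights over Blocks}

We work under Assumption~\ref{as:linear}. Consider tuples $f=(f_1,\dots,f_H)$ of $[0,H]$-valued functions that are linear in $\phi$. Let $\cF$ be a $1/K$-net of these tuples in the supremum norm, with $\log|\cF|\le dH\log(3HK)$. Set $f_{H+1}=0$ and $V_{f,h}(s)=\max_af_h(s,a)$, and let $\pi_f$ be greedy for $f$. The algorithm maintains a distribution $\rho$ on $\cF$ with full support.

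\paragraph{Blocks and chains.}
Let $m=\lceil\sqrt H\rceil$, $B=\lceil H/m\rceil$, and $h_b=\min\{1+(b-1)m,H+1\}$. Write $z_b=(s_{h_b},a_{h_b})$. A \emph{chain} $(f^0,\dots,f^B)$ plays $\pi_{f^0}$ at step 1 and $\pi_{f^b}$ at steps $h_b<h\le h_{b+1}$. Define
\[
D_b(z)=\E_{f,g\sim\rho}|f_{h_b}(z)-g_{h_b}(z)|,\qquad
\lambda_b(f)=\sup_z\frac{\E_{g\sim\rho}|f_{h_b}(z)-g_{h_b}(z)|}{D_b(z)},
\]
with $0/0=0$. The \emph{plain chain} draws its members independently from $\rho$. The \emph{tilted chain} draws them independently, with $f^{b-1}$ having probabilities proportional to $\rho(f)(1+\lambda_b(f))$. We write $\E^{\rm pl}$ and $\E^{\rm ti}$ for expectations under these chains in the current MDP.

\paragraph{The loss.}
The Bellman error of $g$ over block $b$, when actions after $z_b=z$ follow $\pi_f$, is
\[
\cE_b(g,f;z)=\E^{\pi_f}\Bigl[\sum_{h=h_b}^{h_{b+1}-1}\delta_h(g)\Bigm|z_b=z\Bigr],\qquad
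\delta_h(g)=g_h(s_h,a_h)-r_h-V_{g,h+1}(s_{h+1}).
\]
With $C_b=(d+1)^b(2^b-1)$, put
\begin{align*}
T_b(g;z)&=2\,\E_{f\sim\rho}\bigl[\one\{g_{h_b}(z)>f_{h_b}(z)\}\cE_b(g,g;z)-\one\{f_{h_b}(z)>g_{h_b}(z)\}\cE_b(g,f;z)\bigr],\\
\mathcal L(g)&=\sum_{b=1}^B\bigl(\E^{\rm pl}\cE_b(g,g;z_b)+C_b\,\E^{\rm ti}T_b(g;z_b)\bigr).
\end{align*}

\paragraph{Estimating the loss.}
At each state, fix a barycentric spanner \citep{awerbuch2008}. This is a list of actions $a^1,\dots,a^d$, possibly with repetitions, such that $\phi(s,a)=\sum_ic_i(s,a)\phi(s,a^i)$ with $|c_i|\le1$. If the agent plays $a^{i_h}$ with independent uniform $i_h\in[d]$ at steps $h_b<h<h_{b+1}$, define
\[
\widehat\cE_b(g,f)=\sum_{h=h_b}^{h_{b+1}-1}\delta_h(g)\prod_{j=h_b+1}^h d\,c_{i_j}\bigl(s_j,\pi_{f,j}(s_j)\bigr).
\]
Let $\widehat T_b(g)$ be $T_b(g;z_b)$ with $\widehat\cE_b$ in place of $\cE_b$.

\paragraph{Algorithm 1.}
Given a period $K_0$, set $\gamma=K_0^{-1/3}$, $\Gamma=8H^3(2d+2)^{2m}$, and $\eta=\gamma^2/(2\Gamma)$. Make $\rho$ uniform at the start and after every $K_0$ episodes. In each episode, do the following.
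\begin{enumerate}
\item With probability $1-\gamma$, play the plain chain and set $\widehat{\mathcal L}=0$.
\item Otherwise, choose $b\in[B]$ and one of the two chains uniformly. Follow it through step $h_b$, then play random spanner actions. Set $\widehat{\mathcal L}(g)=(2B/\gamma)\widehat\cE_b(g,g)$ for the plain chain, or $\widehat{\mathcal L}(g)=(2B/\gamma)C_b\widehat T_b(g)$ for the tilted chain.
\item Multiply $\rho(g)$ by $\exp\{\eta(V_{g,1}(s_1)-\widehat{\mathcal L}(g))\}$ and normalize.
\end{enumerate}

\subsection{Regret Analysis}

\begin{theorem}[Upper bound for linear MDPs]\label{thm:upper}
Under Assumption~\ref{as:linear}, Algorithm 1 with $K_0=\min\{K,\lceil(K/\Delta_Q)^{3/4}\rceil\}$ satisfies
\[
\Reg(K)\le(2d)^{O(\sqrt H)}\bigl(K^{2/3}+\Delta_Q^{1/4}K^{3/4}\bigr)\log(2K).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{proposition}[One-hot features]\label{prop:onehot}
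Suppose that Assumption~\ref{as:linear} holds and every $\phi(s,a)$ is a standard basis vector. Given $\Delta_Q$, periodically restarted optimistic Q-learning satisfies
\[
\Reg(K)=\tilde O\bigl(\sqrt{H^5dK}+H^2d^{1/3}\Delta_Q^{1/3}K^{2/3}\bigr).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:onehot}.
\end{proof}

\paragraph{Comparison.}
Neither bound depends on $\Delta$ or on the number of actions. Theorem~\ref{thm:linear} shows that the leading factor in Theorem~\ref{thm:upper} cannot be made polynomial. Theorem~\ref{thm:kernel} with $d=\Theta(H)$ shows that Theorem~\ref{thm:upper} is false for linear kernel MDPs. Algorithm 1 enumerates $\cF$ and needs a bound on $\Delta_Q$. We do not claim that its exponents in $K$ are optimal.

\section{Proof Sketch of Theorem \ref{thm:linear}}\label{sec:sketch}

The environment has a secret $x\in\{0,1\}^n$. Each state displays a public formula for its optimal value as a function of $x$. We arrange that these formulas are correct for the true secret, while the law of what the agent sees is almost independent of it.

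\paragraph{Shrinking the values.}
The basic term in a formula is a \emph{token}, the indicator of a simple claim about $x$. In one round, the agent spells a guess $a$ of $x$, and a token of weight $n$ is split among the $n$ claims $x_i=a_i$. Unless $a=x$,
\begin{equation}\label{eq:identity}
\sum_{i=1}^n\one\{x_i=a_i\}=\sum_{j=2}^n\one\{x_j=a_j\ \text{ or }\ x_{<j}=a_{<j}\}.
\end{equation}
To see this, let $i^*$ be the first mismatch. The terms with index $j\notin\{1,i^*\}$ agree. If $i^*>1$, the term $j=i^*$ on the right replaces the term $i=1$ on the left. If $i^*=1$, that term on the left is zero. This rewriting is in the style of MaxSAT resolution \citep{bonet2007}.

The right side has only $n-1$ terms. Sampling one of them therefore reduces the weight from $n$ to $n-1$, and a short hash suffices to describe the sample. Repeating the round lets us halve the scale of the values, and $n$ halvings make the final value negligible.

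\paragraph{Using little memory.}
While the agent spells $a$, the displayed formula has to depend on $a$. This seems to require $2^n$ reachable states. We add a large Gaussian random walk to the coefficients of the formula. The guess then changes the likelihood of the displayed path by a factor close to one, and such a change can be produced by choosing between two paths drawn in advance. Only the component of the walk that determines the true value needs fresh randomness, and it fits in one counter. Given the random seed of an episode, only polynomially many states are reachable.

\paragraph{Obtaining a linear MDP.}
We hide the memory by a random shift and extend the dynamics to all other states using a quadratic feature. The extension makes the Bellman equation exact everywhere, so $Q^*$ does not depend on the seed.

\section{Conclusion}
A slowly varying optimal Q-function is enough for efficient learning with one-hot features. In linear MDPs and linear kernel MDPs, even a constant one is not enough. For linear MDPs of polynomial dimension, the logarithm of the number of episodes needed lies between $\Omega(H^{1/16})$ and $\tilde O(H^{1/2})$. We have not determined the exact power. Theorem~\ref{thm:linear} uses exponentially many actions, which causes no statistical difficulty in stationary linear MDPs. Whether it holds with two actions remains open.

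\appendix

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}

Throughout, $n$ exceeds a large absolute constant. We write $\poly$ for $n^{O(1)}$, and $\negl$ for a quantity of size at most $2^{-\Omega(n)}$, which we call negligible. All such bounds are uniform over the secret and the agent. Fix a prime $q\in[2n^2,4n^2]$ and set
\[
\sigma=n^4,\qquad R=n^{14},\qquad G=n+R/2,\qquad g_r=(R-r+1)/2,\qquad N=2nq^2,\qquad D=nq .
\]

\subsection{A Public Game}

For $w\in\{0,1\}^n$ and $\alpha\in\FF_q$, let $p_w(\alpha)=\sum_iw_i\alpha^{i-1}$. A \emph{token} is a pair $\tau=(\alpha,b)\in\FF_q^2$, viewed as the function $\tau(x)=\one\{p_x(\alpha)=b\}$. A \emph{random token of $w$} is $(\alpha,p_w(\alpha))$ with $\alpha$ uniform. Such a token satisfies
\begin{equation}\label{eq:code}
\E\,\tau(x)=1\quad\text{if }w=x,\qquad\qquad \E\,\tau(x)\le(n-1)/q\quad\text{if }w\ne x .
\end{equation}
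Define $v_x\in\{0,1\}^N$ by $v_x(\tau,i,a)=\tau(x)\one\{x_i=a\}$ for $i\in[n]$ and $a\in\{0,1\}$. Then $\|v_x\|^2=D$. Each $\tau(x)=v_x(\tau,1,0)+v_x(\tau,1,1)$ is linear in $v_x$.

The game has phases $e=0,\dots,n-1$. A phase consists of an opening step and $R$ rounds. A round consists of $n$ spelling steps and a renewal step. Let $H-1=n(1+R(n+1))$ be the total number of steps.

At step $h$, the agent sees a label $\ell$ and chooses $w\in\{0,1\}^n$. It receives a known payoff $c_h(\ell,w)$, and an outcome $o$ is drawn from a known law $\nu_h(\cdot\,|\,w)$. For each $x$, we also define a potential $U_h^x(\ell)$ before the action and a potential $\Psi_h^x(\ell,o)$ after it. In phase $e$, the payoffs and both potentials below are multiplied by $2^{-e}$.

\begin{itemize}
\item \emph{Opening.} The label is a function $F:\{0,1\}^n\to[-G/4,G/4]$. The outcome is a random token $\tau'$ of $w$, and
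\[
c=F(w)-G,\qquad U^x=F(x),\qquad \Psi^x=G\tau'(x).
\]
\item \emph{Spelling step $i$ of round $r$.} The label is $(\bar\tau,\tau,y)$, with two tokens and $y\in\RR^N$. The outcome is the bit $a_i=w_i$. The payoff is zero, and
\begin{align*}
U^x&=g_r\bar\tau(x)+(n-i+1)\tau(x)+\la y,v_x\ra,\\
\Psi^x&=g_r\bar\tau(x)+(n-i)\tau(x)+\la y+\mathbf e_{\tau,i,a_i},v_x\ra .
\end{align*}
\item \emph{Renewal in round $r$.} The label is $(\bar\tau,y,F)$ with $F:\{0,1\}^n\to[-\frac{n-1}{q-1},n-\frac12]$. The outcome is a random token $\tau'$ of $w$. The payoff is $c=F(w)-n$, and
\[
U^x=g_{r+1}\bar\tau(x)+\la y,v_x\ra+F(x),\qquad
\Psi^x=g_{r+1}\bar\tau(x)+\la y,v_x\ra+n\tau'(x).
\]
\end{itemize}
Put $U_H^x=0$. In every case, $\Psi_h^x(\ell,o)=\la\chi_h(\ell,o),v_x\ra$ for a vector $\chi_h(\ell,o)$ that does not depend on $x$.

\begin{lemma}\label{lem:max}
All payoffs are nonpositive. For every step, label, and secret,
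\[
U_h^x(\ell)=\max_w\Bigl\{c_h(\ell,w)+\sum_o\nu_h(o\,|\,w)\Psi_h^x(\ell,o)\Bigr\}.
\]
\end{lemma}
\begin{proof}
The first claim follows from the ranges of $F$. The action $w=x$ attains $U_h^x(\ell)$. At a spelling step, no action does better, because $v_x(\tau,i,a)\le\tau(x)$. At the other steps, apply \eqref{eq:code} to $w\ne x$. An opening gives at most $G/4-G+G(n-1)/q\le-G/4\le F(x)$. For a renewal, it suffices that $-\frac12+\frac{n(n-1)}q\le-\frac{n-1}{q-1}$. This holds because $\frac{n^2-1}{q-1}<\frac12$.
\end{proof}

We now specify how the labels evolve. The first label is $F=0$. After an opening, both $\bar\tau$ and $\tau$ are set to its outcome, and $y=0$. The token $\bar\tau$ stays fixed for the phase.

Number the spelling steps of a phase by $t=(r-1)n+i$. Let $W_t$ be a random walk, started at zero afresh in each phase, with independent $\mathcal N(0,4\sigma^2I_N)$ increments. After spelling step $t$, set
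\[
y=u_t+W_t,\qquad\text{where}\quad u_t=\sum_{l\le i}\mathbf e_{\tau,l,a_l}\ \text{ if }i<n,\qquad u_t=0\ \text{ if }i=n .
\]
After the last spelling step of a round, draw independent uniform $j\in\{2,\dots,n\}$ and $\kappa\in\FF_q^n$. The renewal label has
\begin{equation}\label{eq:F}
F(w)=\tfrac12\bar\tau(w)+(n-1)\tau(w)f(w),\quad
f(w)=\begin{cases}1&\text{if }w_j=a_j\text{ or }\sum_{l<j}\kappa_l(w_l-a_l)=0,\\ -\frac1{q-1}&\text{otherwise.}\end{cases}
\end{equation}
A renewal replaces $\tau$ by its outcome and keeps $y$. After round $R$, the next opening label is the function $w\mapsto2(n\tau(w)+\la y,v_w\ra)$, clipped to $[-G/4,G/4]$.

These dynamics do not involve $x$. Let $\mathrm{Hit}_x$ be the event that $(a_1,\dots,a_n)=x$ in some round. Let $\mathrm{Clip}_x$ be the event that clipping ever changes the value at $w=x$. For every strategy in the public game,
\begin{equation}\label{eq:rare}
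2^{-n}\sum_x\PP(\mathrm{Hit}_x)\le nR\,2^{-n},\qquad \PP(\mathrm{Clip}_x)=\negl .
\end{equation}
The first bound counts rounds. For the second, $y=W_{nR}$ at the end of a phase. Thus $\la y,v_x\ra$ is a centered Gaussian with standard deviation $2\sigma\sqrt{nRD}\le4n^{13}$, whereas $G\ge n^{14}/2$.

\subsection{Simulating the Game with Little Memory}

A \emph{machine} with $J$ memory values has a fixed initial memory, display maps $\mathsf m\mapsto\ell_h(\mathsf m)$ on $\mathbb Z_J$, and Markov kernels that draw the next memory $\mathsf m'$ given $(h,\mathsf m,o)$. Its \emph{residual} for the secret $x$ is
\[
\varrho_h(\mathsf m,o)=\Psi_h^x(\ell_h(\mathsf m),o)-\E\bigl[U_{h+1}^x(\ell_{h+1}(\mathsf m'))\bigm|\mathsf m,o\bigr].
\]
Our machine depends on a random seed. The expectation in the residual is taken with the seed held fixed. We call the randomness in the Markov kernels \emph{fresh}.

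\begin{lemma}[Simulation]\label{lem:sim}
There are $J,y_{\max}=\poly$ such that, for every $x$, some machine with a random seed has $J$ memory values and the following properties.
\begin{enumerate}
\item[(a)] Every displayed vector satisfies $\|y\|\le y_{\max}$.
\item[(b)] For every strategy, the law of the labels, actions, and outcomes, averaged over the seed, is within total variation distance $\negl$ of its law in the public game.
\item[(c)] For every strategy, $\E\sum_h|\varrho_h|\le\negl+\poly\cdot\PP(\mathrm{Hit}_x)$, where $\PP$ refers to the public game.
\end{enumerate}
\end{lemma}

\begin{proof}
We describe one phase. Different phases use independent randomness.

\medskip\noindent\textbf{Step 1: splitting the noise.}
Let $\zeta_t,\zeta_t'$ for $t\ge0$ be independent $\mathcal N(0,\sigma^2I_N)$ vectors, and put
\[
Y_t=-\zeta_0+\sum_{l=1}^t(\zeta_l'+\zeta_{l-1}').
\]
The process $Y_t+\zeta_t$ starts at zero and has increments $\zeta_t-\zeta_{t-1}+\zeta_t'+\zeta_{t-1}'$. These have covariance $4\sigma^2I_N$ and are uncorrelated, so the process has the law of $W_t$.

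Let $\Pi$ be the projection orthogonal to $v_x$. Let $S_t$ be an independent scalar Gaussian walk with $S_0=0$ and step standard deviation $\varsigma=2\sigma\sqrt D$. Orthogonal components of $W_t$ are independent, so the public game can be generated by
\begin{equation}\label{eq:y}
y=\Pi(Y_t+X_t)+\frac{\la u_t,v_x\ra+S_t}{D}\,v_x,\qquad\text{with }X_t=u_t+\zeta_t .
\end{equation}
The machine includes $(Y_t)$ in its seed and displays $y$ by the first formula in \eqref{eq:y}. It produces $(X_t)$, $(S_t)$, and the pairs $(j,\kappa)$ by the next three mechanisms, which use independent randomness.

\medskip\noindent\textbf{Step 2: producing $X$.}
Fix a round and index its spelling steps by $1,\dots,n$. Call a vector \emph{good} if its entries are at most $2\sigma\sqrt n$ in absolute value. An $\mathcal N(0,\sigma^2I_N)$ vector fails to be good with probability $\delta_0=\negl$. The probability is also negligible after a shift by $u_i$.

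The desired density of $(X_1,\dots,X_i)$ relative to independent centered Gaussians is, for $i<n$,
\[
\Lambda_i=\prod_{l\le i}\lambda_{i,l},\qquad
\lambda_{i,l}=\exp\Bigl(\sigma^{-2}\sum_{t=l}^i\bigl(X_t(\tau,l,a_l)-\tfrac12\bigr)\Bigr),\qquad \Lambda_0=1 .
\]
The factor $\lambda_{i,l}$ involves only the $l$-th spelled bit. If $X_1,\dots,X_i$ are good, then $|\lambda_{i,l}-1|\le4n^{-5/2}$. Let $\bar\lambda_{i,l}=\lambda_{i,l}$ in that case and $\bar\lambda_{i,l}=1$ otherwise, and put $\bar\Lambda_i=\prod_l\bar\lambda_{i,l}$.

The seed contains a uniform $I\in[n-1]$ and independent $\mathcal N(0,\sigma^2I_N)$ vectors $Z_1,\dots,Z_n,Z'$. The machine uses $X_i=Z_i$ for $i\ne I$, and chooses $X_I\in\{Z_I,Z'\}$ as follows.

It maintains a number $A_l$ for the candidate path $(Z_1,\dots,Z_I)$, starting from $A_0=1$. On reading $a_l$ with $l\le I$, it freshly draws
\[
A_l\in\{1-8ln^{-5/2},\,1+8ln^{-5/2}\}\quad\text{with conditional mean }A_{l-1}\bar\lambda_{I,l}.
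\]
This mean lies between the two values because $0<A_{l-1}\le2$. Hence $\E A_I=\bar\Lambda_I$ for a fixed seed and fixed spelled bits. The machine maintains $A_l'$ in the same way for $(Z_1,\dots,Z_{I-1},Z')$. It chooses $X_I=Z_I$ with probability
\[
\tfrac12+\tfrac{n-1}2(A_I-A_I'),
\]
which is within $8n^{-1/2}$ of $\frac12$.

Fix the spelled bits and condition on $I=i$. Adding the two ways in which a vector can be chosen shows that the relative density of $(X_1,\dots,X_n)$ is
\[
1+(n-1)\bigl(\bar\Lambda_i(X_1,\dots,X_i)-\E_Z\bar\Lambda_i(X_1,\dots,X_{i-1},Z)\bigr),
\]
where $Z\sim\mathcal N(0,\sigma^2I_N)$. On a good path, the last expectation is at most $\E_Z\Lambda_i+\delta_0=\Lambda_{i-1}+\delta_0$. Averaging over $i$ makes the sum telescope. On good paths, the relative density is therefore at least
\begin{equation}\label{eq:dens}
\Lambda_{n-1}-(n-1)\delta_0\ge(1-2n\delta_0)\Lambda_{n-1},
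\end{equation}
where we used $\Lambda_{n-1}\ge\frac12$. Since $u_n=0$, the desired relative density of the whole round is $\Lambda_{n-1}$.

\medskip\noindent\textbf{Step 3: producing $S$.}
The seed contains independent uniform offsets $\omega_t\in[0,1)$. Let $\varphi$ be the density of $\mathcal N(0,\varsigma^2)$. The machine freshly draws $S_t$ from the points $s\in\omega_t+\mathbb Z$ with $|s-S_{t-1}|\le n\varsigma$, with probabilities proportional to $\varphi(s-S_{t-1})$. Poisson summation gives
\[
\sum_{l\in\mathbb Z}\varphi(l+c)=\sum_{l\in\mathbb Z}e^{-2\pi^2\varsigma^2l^2}\cos(2\pi lc),\qquad
\sum_{l\in\mathbb Z}(l+c)\varphi(l+c)=-\varsigma^2\frac{\mathrm d}{\mathrm dc}\sum_{l\in\mathbb Z}\varphi(l+c).
\]
Together with Gaussian tail bounds, these show that the normalizing constant is $1\pm\negl$. They also show that the mean increment is negligible for every seed and every $S_{t-1}$. After averaging over $\omega_t$, the increment has density at least $(1-\negl)\varphi$ on $[-n\varsigma,n\varsigma]$.

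\medskip\noindent\textbf{Step 4: producing $(j,\kappa)$.}
For each round, the seed contains a uniform $\kappa^0\in\FF_q^n$. The machine keeps the running hash $\sum_l\kappa_l^0a_l$ and the index $i^*$ of the first mismatch between $a$ and $x$, once one occurs. An index $j\ge2$ has \emph{class} 1 if $x_j=a_j$ or $x_{<j}=a_{<j}$, and class 0 otherwise.

For each class, the machine keeps its size and the record $(j,a_j,\sum_{l<j}\kappa_l^0a_l)$ of one uniformly random member. It does so by reservoir sampling \citep{vitter1985}: the $k$-th member replaces the stored record with probability $1/k$. After reading $a_n$, it freshly chooses a class with probability proportional to its size, and takes the stored record.

For class 1, it uses $\kappa=\kappa^0$. For class 0, we have $i^*<j$, and it uses $\kappa=\kappa^0+\beta\mathbf e_{i^*}$ with a fresh uniform $\beta\in\FF_q$. Since $a_{i^*}=1-x_{i^*}$, the stored data determine the function $f$ in \eqref{eq:F}.

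For any fixed $a$, the pair $(j,\kappa)$ is uniform after averaging over the seed. Now fix the seed and the memory before the final choice. Class 1 gives $f(x)=1$. Class 0 makes $\sum_{l<j}\kappa_l(x_l-a_l)$ uniform, so $f(x)$ has mean zero. By \eqref{eq:identity}, whenever $a\ne x$,
\begin{equation}\label{eq:unbiased}
(n-1)\,\E[f(x)\mid\text{seed, memory, }a_n]=\sum_{i=1}^n\one\{x_i=a_i\}.
\end{equation}

\medskip\noindent\textbf{Step 5: verifying the properties.}
If any Gaussian vector drawn for the seed is not good, replace all of them by zero. This changes the seed with negligible probability. All terms in \eqref{eq:y} are then polynomially bounded, which proves (a).

The memory holds two tokens, the integers $\la u_t,v_x\ra$ and $S_t-\omega_t$, three bits for Step 2, and a constant number of indices, counts, and field elements for Step 4. Thus $J=\poly$. Unused memory values can be made copies of used ones.

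For (b), suppose that the agent even sees $Y_t$, $X_t$, $S_t$, and $(j,\kappa)$ as they are produced. Each mechanism depends only on outcomes already observed. The density of an adaptive transcript is therefore the product of the agent's factors, the factors $\nu_h$, and the densities computed above for fixed outcomes. By Step 3 and \eqref{eq:dens}, before the seed replacement it is at least $1-\negl$ times the public density, provided that all $X_t$ are good and all increments of $S$ lie in $[-n\varsigma,n\varsigma]$. This condition has probability $1-\negl$ in the public game. That proves (b).

For (c), note that \eqref{eq:y} gives $\la y,v_x\ra=\la u_t,v_x\ra+S_t$ whatever the value of $X_t$. We check each type of step.
\begin{itemize}
\item At an opening, the residual is zero because $G=g_1+n$.
\item At a spelling step with $i<n$, it is $-2^{-e}$ times the mean increment of $S$, which is negligible.
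\item At a spelling step with $i=n$, before scaling,
\[
\Psi^x=g_r\bar\tau(x)+\tau(x)\sum_i\one\{x_i=a_i\}+S_{t-1}.
\]
The next potential is $g_r\bar\tau(x)+(n-1)\tau(x)f(x)+S_t$. By \eqref{eq:unbiased}, the residual is negligible unless $a=x$.
\item At a renewal with $r<R$, the residual is zero.
\item At a renewal with $r=R$, we have $g_{R+1}=0$. If another phase follows, the factor 2 in its opening label cancels the change of scale, so the residual is zero outside $\mathrm{Clip}_x$. In the last phase, its size is at most $2^{-(n-1)}\poly$.
\end{itemize}
Every residual is at most $\poly$ in absolute value. Property (c) now follows from (b) and \eqref{eq:rare}.
\end{proof}

\subsection{Embedding the Machine in a Linear MDP}

Choose $L=\poly$ that bounds $H$, $\|v_x\|$, $\|\chi_h\|$, $|U_h^x|$, $|c_h|$, and $|\varrho_h|$ on all labels with $\|y\|\le y_{\max}$. Put
\[
\epsilon_h=\frac{(1-1/H)^{H-h}}{16L^3}.
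\]
We first use rewards in $[-1,1]$.

\paragraph{States, rewards, and features.}
The ordinary states are all triples $(h,\ell,i)$, where $h<H$, $i\in\mathbb Z_J$, and $\ell$ is a label for step $h$ whose vector $y$, if present, has norm at most $y_{\max}$. There are also three absorbing states $+$, $-$, and $\circ$. At step $h$, action $w$ in state $(h,\ell,i)$ earns $\epsilon_hc_h(\ell,w)$. At step $H$, the states $\pm$ earn $\pm1$. All other rewards are zero.

Each absorbing state has its own feature coordinate. An ordinary state has the feature
\[
\phi\bigl((h,\ell,i),w\bigr)=\Bigl(c_h(\ell,w)\mathbf e_h,\ \ \sum_o\nu_h(o\,|\,w)\,\mathbf e_{h,i,o}\otimes\bigl(1,\ \chi_h(\ell,o),\ \|\chi_h(\ell,o)\|^2\bigr)\Bigr).
\]
There are at most $q^2$ outcomes at each step, so the dimension is polynomial. None of these objects depends on the secret or the seed.

\paragraph{Transitions.}
Fix $x$ and the seed of its machine. Add to the seed independent uniform shifts $b_2,\dots,b_{H-1}\in\mathbb Z_J$, and set $b_1=0$. The initial memory is $0$, and the initial state is $(1,F=0,0)$. At step $h$, ordinary states whose first component differs from $h$ move to $\circ$.

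From $(h,\ell,i)$ under action $w$, draw $o\sim\nu_h(\cdot\,|\,w)$ and define
\[
\mathsf m=i-b_h,\qquad
z=\chi_h(\ell,o)-\chi_h(\ell_h(\mathsf m),o),\qquad
\bar U=\E\bigl[U_{h+1}^x(\ell_{h+1}(\mathsf m'))\bigm|\mathsf m,o\bigr].
\]
Move to $\pm$ with probability $(p\pm p')/2$, where
\[
p=\frac1H+\frac{\|z\|^2}{8L^2},\qquad
p'=\epsilon_h\bigl(\la z,v_x\ra+\varrho_h(\mathsf m,o)\bigr)+\frac{\|z\|^2}{8L^2}\,\epsilon_{h+1}\bar U .
\]
With the remaining probability, draw $\mathsf m'$ from the machine and move to $(h+1,\ell_{h+1}(\mathsf m'),\mathsf m'+b_{h+1})$. If $h=H-1$, move to $\circ$ instead.

These are valid probabilities. Indeed, $\|z\|\le2L$ gives $p\le1$. Using $1+\|z\|\le2+\|z\|^2$, we get
\[
|p'|\le\frac{2+\|z\|^2}{16L^2}+\frac{\|z\|^2}{16L^2}\le p .
\]
For fixed $(h,i,o)$, both $p$ and $p'$ are affine in $(\chi_h(\ell,o),\|\chi_h(\ell,o)\|^2)$, and the law of $\mathsf m'$ does not depend on $\ell$. The kernel is therefore linear in $\phi$.

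\begin{lemma}\label{lem:Q}
For every seed, the optimal Q-function at an ordinary state of step $h$ is
\[
Q_h^*\bigl((h,\ell,i),w\bigr)=\epsilon_h\Bigl(c_h(\ell,w)+\sum_o\nu_h(o\,|\,w)\Psi_h^x(\ell,o)\Bigr).
\]
At every step and state, $Q^*$ is independent of the seed. Moreover, $V_1^*(s_1)=0$.
\end{lemma}
\begin{proof}
We use backward induction. By Lemma~\ref{lem:max}, the formula at step $h+1$ gives $V_{h+1}^*=\epsilon_{h+1}U_{h+1}^x$ on ordinary states of that step. For $h+1=H$, the state $\circ$ has value $0=\epsilon_HU_H^x$. The states $\pm$ have values $\pm1$. Given $o$, the expected next optimal value is thus
\[
p'+(1-p)\epsilon_{h+1}\bar U=\epsilon_h\bigl(\la z,v_x\ra+\varrho_h(\mathsf m,o)+\bar U\bigr)=\epsilon_h\Psi_h^x(\ell,o).
\]
This proves the formula. All remaining Q-values are $0$ or $\pm1$, regardless of the seed. Finally, the first label is $F=0$.
\end{proof}

The constant function is linear in $\phi$, so we may replace each reward $r$ by $(1+r)/2$. This puts rewards in $[0,1]$ and halves the regret. All features, reward parameters, and measures have polynomial norms. Dividing $\phi$ by a polynomial and padding it with polynomially many zeros gives the normalization of Assumption~\ref{as:linear}. We keep the unshifted rewards below.

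\subsection{Proofs of Theorem \ref{thm:linear} and Corollary \ref{cor:dec}}\label{app:finish}

Let $M_x$ be the environment that draws an independent seed in each episode. By Lemma~\ref{lem:Q}, every resulting sequence has $\Delta_Q=0$.

Let $M_0$ be the following reference environment. It runs the public game with payoffs $\epsilon_hc_h$ and displays an independent uniform index $i$ at each step after the first. After each action, it stops with probability $1/H$ and moves to a uniformly random state in $\{+,-\}$. We extend the agent arbitrarily to labels with $\|y\|>y_{\max}$. The first payoff of the public game is $-G$, and all others are nonpositive. Hence every strategy has expected return at most $-\epsilon_1G$ in $M_0$.

Along any trajectory of $M_x$, we have $\ell=\ell_h(\mathsf m)$, so $z=0$. The stopping probability is then $1/H$, and the probabilities of the two signs differ by $\epsilon_h|\varrho_h|$. The shifts make the displayed indices uniform and independent of the machine. Couple the signs with fair signs and apply Lemma~\ref{lem:sim}. For every strategy $\pi$ within an episode,
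\[
\mathrm{TV}\bigl(M_x(\pi),M_0(\pi)\bigr)\le\negl+\poly\cdot\PP(\mathrm{Hit}_x),
\]
where $\PP$ refers to the public game under $\pi$, without stopping. For uniform $x$, \eqref{eq:rare} gives
\begin{equation}\label{eq:tv}
\E_x\mathrm{TV}\bigl(M_x(\pi),M_0(\pi)\bigr)\le2^{-cn}
\end{equation}
for an absolute constant $c>0$.

Now couple $M_x$ with $M_0$ episode by episode. Under $M_0$, the strategy that the algorithm uses in each episode is independent of $x$. By \eqref{eq:tv}, the coupling fails within $k$ episodes with probability at most $k2^{-cn}$, on average over $x$. Returns lie in $[-H,H]$, and the optimal value is zero. The average expected regret in episode $k$ is therefore at least
\[
\epsilon_1G-2Hk2^{-cn}\ge\epsilon_1G/2\qquad\text{for }k\le2^{cn/2}.
\]
Later episodes have nonnegative regret, and $\epsilon_1G\ge1/\poly$. Some secret and some fixed sequence of seeds attain at least the average. This proves Theorem~\ref{thm:linear}.

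For the corollary, note that $M_x\in\overline{\mathcal M}$, and take $\bar M=\E_xM_x$. By \eqref{eq:tv}, every $\pi$ has average regret at least $1/\poly$, and $\E_x\mathrm{TV}(M_x(\pi),\bar M(\pi))\le2\cdot2^{-cn}$. The density of $M_x(\pi)$ relative to $\bar M(\pi)$ is at most $2^n$. Since $t\log t-t+1\le n|t-1|$ on $[0,2^n]$, the KL divergence is at most $2n$ times the total variation distance. Bounding the supremum over $M$ from below by the average over $x$ proves Corollary~\ref{cor:dec}.\qed

\section{Proof of Theorem \ref{thm:kernel}}\label{app:kernel}

\paragraph{The features.}
The states are an absorbing state $\bot$ and all triples $(l,w,e)$ with $l\in[3n+1]$ and $w,e\in\{0,1\}^{\min\{l-1,n\}}$. We use the convention $e_0=1$. The initial state has $l=1$, and the actions are $0$ and $1$. The reward is $\one\{h=l=3n+1\}$, which is linear in the feature $\one\{l=3n+1\}\mathbf e_1$.

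We define $4n$ deterministic base kernels, indexed by $(j,b,b')\in[n]\times\{0,1\}^2$. Each one increases $l$ by one unless it moves to $\bot$.
\begin{itemize}
\item If $l\le n$, it appends the action $a$ to $w$ and the bit $\beta(e_{l-1},a)$ to $e$. The Boolean function $\beta$ depends on the kernel. Since $4n\ge16$, we can let all 16 functions occur.
\item If $n<l\le2n$, it moves to $\bot$ exactly when $e_{j-1}=b$ and $w_j=b'$.
\item If $2n<l\le3n$, it moves to $\bot$ exactly when $w_j=b'$.
\item If $l=3n+1$, it moves to $\bot$.
\end{itemize}
Let the coordinates of $\psi$ be these kernels, padded with zeros. Each state-action pair has at most two possible successors, so $\sum_{s'}\|\psi(s,a,s')\|\le\sqrt{8n}\le\sqrt d$. Each $\xi_h^k$ will be a standard basis vector. Thus Assumption~\ref{as:kernel} holds.

\paragraph{The sequence.}
Fix a secret $x\in\{0,1\}^n$. In each episode, draw independent uniform masks $m_1,\dots,m_n\in\{0,1\}$ and a uniform cyclic shift $\varpi$ of $[n]$. Set $m_0=0$.
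\begin{itemize}
\item At step $l\le n$, use $\beta(e,a)=m_l\oplus\bigl((e\oplus m_{l-1})\one\{a=x_l\}\bigr)$.
\item At step $n+t$ with $t\in[n]$, use the kernel $(j,1\oplus m_{j-1},1-x_j)$, where $j=\varpi(t)$.
\item At step $2n+j$ with $j\in[n]$, use the kernel $(j,0,1-x_j)$.
\end{itemize}
At later steps, use any fixed kernel.

\paragraph{The optimal Q-function is fixed.}
A state with $l\ne h$ has value zero at step $h$. For $l=h>2n$, the remaining dynamics do not depend on the episode. Now let $l=h\le2n$. If $w$ is not a prefix of $x$, the last $n$ tests prevent any reward. Otherwise, the agent can complete $w$ to $x$, and then no test rejects, whatever $e$ is. So $Q_h^*$ is the indicator that the string after the action is a prefix of $x$. Hence $\Delta_Q=0$.

\paragraph{The regret.}
Along a trajectory, $e_l=m_l\oplus\one\{w_{\le l}=x_{\le l}\}$. These bits are independent and uniform. If the completed string is not $x$, let $i^*$ be its first mismatch. The move to $\bot$ occurs at step $n+\varpi^{-1}(i^*)$, which is uniform and independent of the other observations.

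Until the agent first spells $x$, its observations can therefore be generated without $x$. For uniform $x$, it succeeds within $k$ episodes with probability at most $k2^{-n}$. Each of the first $\min\{K,2^{n-1}\}$ episodes has expected regret at least $1/2$. Fixing a secret, masks, and shifts that attain the average completes the proof.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We write $f(z_b)$ for $f_{h_b}(z_b)$, and $V_f$ for $V_{f,1}(s_1)$.

\begin{lemma}\label{lem:chain}
In any episode, the expected return of the plain chain is at least $\E_{g\sim\rho}[V_g-\mathcal L(g)]$.
\end{lemma}
\begin{proof}
We first show that $\E_\rho\lambda_b\le d$. As $z$ varies, the functions $(f,g)\mapsto f_{h_b}(z)-g_{h_b}(z)$ span a subspace of $L_1(\rho\otimes\rho)$ of dimension at most $d$. By Auerbach's lemma, this subspace has a basis of unit vectors $e_i$ whose coordinate functionals have norm one. Hence $|f_{h_b}(z)-g_{h_b}(z)|\le D_b(z)\sum_i|e_i(f,g)|$, which gives the claim.

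Let $R_b$ be the total reward at steps $h_b,\dots,h_{b+1}-1$. Telescoping gives
\begin{equation}\label{eq:block}
g(z_b)\ge\E^{\pi_f}\bigl[R_b+g(z_{b+1})\bigm|z_b\bigr]+\cE_b(g,f;z_b),\qquad\text{with equality if }g=f .
\end{equation}
By symmetry, $D_b(z_b)=2\E_{f,g}[\one\{f(z_b)>g(z_b)\}(f(z_b)-g(z_b))]$. Apply \eqref{eq:block} to $f$ and to $g$, both under $\pi_f$, and exchange the names $f$ and $g$ in the error term of $f$. This gives
\[
D_b(z_b)\le2\,\E_{f\sim\rho}\Bigl[\lambda_{b+1}(f)\,\E^{\pi_f}\bigl[D_{b+1}(z_{b+1})\bigm|z_b\bigr]\Bigr]+\E_{g\sim\rho}T_b(g;z_b).
\]
Let $\bar D_b=\E^{\rm ti}D_b(z_b)$, so that $\bar D_{B+1}=0$. Each tilted distribution has normalizing constant at most $d+1$. Therefore
\begin{equation}\label{eq:rec}
\bar D_b\le2(d+1)\bar D_{b+1}+\E_{g\sim\rho}\E^{\rm ti}T_b(g;z_b).
\end{equation}
Summing the equality case of \eqref{eq:block} along the plain chain yields
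\[
\E_\rho V_g-\E^{\rm pl}\sum_bR_b=\sum_b\E^{\rm pl}\bigl[f^{b-1}(z_b)-f^b(z_b)\bigr]+\sum_b\E_{g\sim\rho}\E^{\rm pl}\cE_b(g,g;z_b).
\]
The member $f^b$ is independent of $z_b$ and $f^{b-1}$. So the $b$-th term of the first sum is at most
\[
\E^{\rm pl}\bigl[\lambda_b(f^{b-1})D_b(z_b)\bigr]\le(d+1)^b\bar D_b .
\]
Unrolling \eqref{eq:rec} gives $T_c$ the coefficient $\sum_{b\le c}(d+1)^b(2d+2)^{c-b}=C_c$. The right side is thus at most $\E_\rho\mathcal L(g)$.
\end{proof}

Next we check the estimator. If $u(a)$ is linear in $\phi(s,a)$, then $\E_i[d\,c_i(s,a)u(a^i)]=u(a)$. Under Assumption~\ref{as:linear}, this applies to $g_h$, to the reward, and to the conditional expectation of any bounded function of the next state. Backward induction over the block gives $\E[\widehat\cE_b(g,f)\mid z_b]=\cE_b(g,f;z_b)$. Hence $\widehat{\mathcal L}$ is conditionally unbiased.

We have $|\widehat\cE_b|\le md^m(H+1)$ and $C_b\le(2d+2)^m$, so $|\widehat{\mathcal L}|\le\Gamma/\gamma$. The gain $\widehat Y(g)=V_g-\widehat{\mathcal L}(g)$ therefore satisfies $\eta|\widehat Y|\le1$ and has conditional second moment at most $4\Gamma^2/\gamma$.

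Consider one restart period, and let $\Delta'$ be the variation of $Q^*$ within it. The exponential weights inequality gives, for every $g^\circ\in\cF$,
\[
\E\sum_k\bigl(\widehat Y^k(g^\circ)-\E_{\rho^k}\widehat Y^k\bigr)\le\frac{\log|\cF|}\eta+\frac{4\eta K_0\Gamma^2}\gamma=2\Gamma(1+\log|\cF|)K_0^{2/3}.
\]
Choose $g^\circ$ within $1/K$ of the first optimal Q-function of the period. It stays within $\varepsilon=\Delta'+1/K$ of $Q^{*,k}$ throughout the period. Its one-step Bellman errors are at most $2\varepsilon$, so $|\mathcal L^k(g^\circ)|\le\Gamma\varepsilon$ and
\[
\E\widehat Y^k(g^\circ)\ge V_1^{*,k}(s_1)-2\Gamma\varepsilon .
\]
By Lemma~\ref{lem:chain}, the expected return in episode $k$ is at least $\E\,\E_{\rho^k}\widehat Y^k-\gamma H$. Summing over the periods gives
\[
\Reg(K)=O\bigl(\Gamma(1+\log|\cF|)KK_0^{-1/3}+\Gamma K_0\Delta_Q\bigr).
\]
If $\Delta_Q\le K$, substituting $K_0$ proves the theorem. Otherwise, it follows from $\Reg(K)\le HK$.\qed

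\section{Proof of Proposition \ref{prop:onehot}}\label{app:onehot}

Keep one estimate $\widehat Q_h$ for each step and each basis vector, initialized to $H$. Act greedily, and let $\widehat V_h(s)=\min\{H,\max_a\widehat Q_h(s,a)\}$ and $\widehat V_{H+1}=0$. On the $t$-th visit to an entry, move it toward $r+\widehat V_{h+1}(s')+b_t$ with step size $(H+1)/(H+t)$. Here $b_t=c\sqrt{H^3\log(2dHK)/t}$ for a large constant $c$. Restart every $K_0$ episodes.

Let $\alpha_t^i$ be the weight of the $i$-th target after $t$ visits. These weights sum to one. By Lemma 4.1 of \citet{jin2018},
\[
\frac1{\sqrt t}\le\sum_i\frac{\alpha_t^i}{\sqrt i}\le\frac2{\sqrt t},\qquad
\sum_i(\alpha_t^i)^2\le\frac{2H}t,\qquad
\sum_{t\ge i}\alpha_t^i=1+\frac1H .
\]
Fix a period with variation $\Delta'$. If $\Delta'>1$, its regret is at most $HK_0\Delta'$, so assume $\Delta'\le1$. For an entry visited in episodes $k_1,\dots,k_t$ before episode $k$,
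\[
\widehat Q_h^k-Q_h^{*,k}=\sum_{i=1}^t\alpha_t^i\Bigl[(\widehat V_{h+1}^{k_i}-V_{h+1}^{*,k_i})(s_{h+1}^{k_i})+(Q_h^{*,k_i}-Q_h^{*,k})+\zeta_i+b_i\Bigr],
\]
where $\zeta_i=r_h^{k_i}+V_{h+1}^{*,k_i}(s_{h+1}^{k_i})-Q_h^{*,k_i}$ is a martingale difference. By Azuma's inequality and a union bound, with probability at least $1-1/(HK)$ we have $0\le\sum_i\alpha_t^i(\zeta_i+b_i)\le3b_t$ for all entries and all $t$. Induction on $h$ then gives $\widehat Q_h^k\ge Q_h^{*,k}-(H-h+1)\Delta'$.

Summing over the period, define
\[
X_h=\sum_k\bigl[(\widehat V_h^k-V_h^{*,k})(s_h^k)+(H-h+1)\Delta'\bigr],\qquad
G_h=\sum_k\bigl[V_h^{*,k}(s_h^k)-Q_h^{*,k}(s_h^k,a_h^k)\bigr].
\]
All summands are nonnegative, and $X_{H+1}=0$. Greediness and the displayed identity give
\[
X_h+G_h\le(1+1/H)X_{h+1}+2K_0\Delta'+\tilde O\bigl(\sqrt{H^3dK_0}\bigr).
\]
The last term includes the first visits, which contribute at most $2H\min\{d,K_0\}$. Multiplying by $(1+1/H)^{h-1}$ and summing yields $\sum_hG_h=\tilde O(HK_0\Delta'+\sqrt{H^5dK_0})$. The expected regret of the period is $\E\sum_hG_h$. Hence
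\[
\Reg(K)=\tilde O\bigl(HK_0\Delta_Q+K\sqrt{H^5d/K_0}\bigr).
\]
Taking $K_0=\min\{K,\lceil Hd^{1/3}(K/\Delta_Q)^{2/3}\rceil\}$, and using $\Delta_Q\le HK$, proves the proposition.\qed

\end{document}
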